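\documentclass[11pt, reqno]{amsart}

\usepackage{amsfonts, amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{opt}{Optimization Problem}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tc}{\mathrm{tc}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}

\title{Two parameters suffice for trading Gaussian signals with transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a portfolio manager who forecasts returns with a stationary Gaussian
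signal and may trade in only a fraction $r$ of the periods. The optimal strategy
is not known in closed form even for one asset and two lags. We show that two
scalar controls, a discount factor that filters the signal and the width of a
no-trade zone, always earn a universal fraction of the optimal return. The
fraction does not depend on the correlation structure of the signal, the number
of assets, the norm that constrains the positions, or $r$. The proof also
determines the optimal return up to absolute constants. When risk and turnover
are measured in unrelated norms, as in mean-variance trading with proportional
costs, a rule of the same kind loses at most a logarithmic factor. For one asset
and a short-memory signal, the rule can be made asymptotically exact as
$r \to 0$. Finally, we determine how much a no-trade zone adds to the best linear
filter. If predictive power decays like $k^{-\gamma}$ in the lag $k$, the
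improvement is unbounded precisely when $\gamma \geq 3/2$.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

We study how much of the value of a forecast can be collected by a manager who
must trade rarely. Two devices are commonly used for this purpose. A linear
filter changes the speed of the signal, and a no-trade zone ignores the signal
until it disagrees strongly with the current position. Ma and Smith \cite{MS24}
compared the two in a model with one asset, positions $\pm 1$ and a white noise
signal, in which cost is measured by how often one trades. They found that the
no-trade zone alone is locally optimal within their two-parameter family, and
they asked about lagged predictability, continuous positions and several assets.
Behind these questions lies a more basic one: how much is lost by restricting
attention to a filter and a threshold in the first place? We prove that, with the
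right filter, the loss is at most an absolute constant factor.

No-trade zones go back to Magill and Constantinides \cite{MC}; see also
\cite{DN}. De Lataillade, Deremble, Potters and Bouchaud \cite{LDPB} showed that
a threshold rule is exactly optimal for one asset with a position limit when the
forecast is a scalar, positively autocorrelated Markov process. Much less is
known for richer signals. With just two lags, the boundary of the optimal zone is
a curve for which no closed form is available. Ma and Smith \cite{MS25} compute
it by iteration, and they list the combination of fast and slow signals as an
open direction. The general theory consists mainly of expansions for small costs
\cite{Martin, KM}, mean-field approximations \cite{EPB}, and dual bounds that are
evaluated numerically for each instance \cite{BS}.

Filters are better understood, because they are exactly optimal for quadratic
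costs. G\^arleanu and Pedersen \cite{GP} showed that in this case one should
trade toward a discounted average of expected future targets, and Smerlak
\cite{Sm} treats general stationary signals and quadratic impact. Wildi \cite{Wi}
finds the best linear filter with a prescribed rate of sign changes. These results
do not compare a filter with nonlinear strategies when costs are fixed or
proportional.

In this paper we apply a no-trade zone to the discounted forecast of \cite{GP}
and compare the resulting rule with all adapted strategies. We assume no Markov
property, no rate of mixing and no smallness of costs. We know of no earlier
guarantee for a simple rule under such costs that is uniform over signals. The
main step is an inequality for stationary Gaussian processes: if the signal
rarely leaves its no-trade zone, then its running maximum and its increments at
every time scale must be small. This in turn limits what any other strategy can
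earn.

\begin{rem}
Several ideas in the proofs are borrowed. Our upper bound is an information
relaxation in the sense of \cite{BSS}, and it amounts to estimating the energy of
a taut string, a quantity studied for Brownian motion in \cite{LS}. The coupling
in Lemma \ref{lem max} is a time-shifted variant of Fernique's rotation of two
independent copies \cite{Fe}. The splitting in the proof of Theorem
\ref{thm costs} is modeled on the fundamental lemma of real interpolation
\cite{BL}.
\end{rem}

\section{Problem Formulation}

Let $X_t$, $t \in \mathbb{Z}$, be independent standard Gaussian vectors in
$\R^n$. The manager's information is a filtration $(\cF_t)$ such that $X_t$ is
$\cF_t$-measurable and $(X_s)_{s>t}$ is independent of $\cF_t$. At time $t$ the
manager chooses a position $W_t \in \R^d$ and then receives $\ip{W_t}{Y_t}$. The
return $Y_t$ is square integrable, and its forecast is
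\begin{equation}\label{eq model}
    \mu_t := \E[Y_t \mid \cF_t] = \sum_{k \geq 0} A_k X_{t-k}.
\end{equation}
Here $(A_k)$ is any nonzero square-summable sequence of $d \times n$ matrices. By
the Wold decomposition, \eqref{eq model} covers linear forecasts from every
centered, purely nondeterministic, stationary Gaussian signal. The model of
\cite{MS24} has $d = n = 1$ and $A_k = 0$ for $k \geq 1$.

\subsection{Filtering the signal}

\begin{defn}[Discounted forecast]
For $0 \leq \beta < 1$, let
\[
    Z_t = \sum_{k \geq 0} \beta^k \, \E[\mu_{t+k} \mid \cF_t]
        = \sum_{j \geq 0} B_j X_{t-j},
    \qquad B_j = \sum_{k \geq 0} \beta^k A_{j+k}.
\]
We say that the signal has \emph{short memory} if $\sum_k A_k$ converges and its
tails $\sum_{k \geq j} A_k$ are square summable. In that case we also allow
$\beta = 1$, with $Z_t$ defined by the second sum.
\end{defn}

The process $Z$ is centered, stationary and Gaussian. Since
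$A_j = B_j - \beta B_{j+1}$, it is nonzero and
\begin{equation}\label{eq resolvent}
    \mu_t = Z_t - \beta \, \E[Z_{t+1} \mid \cF_t].
\end{equation}
For example, if $\mu_t$ is a sum of observed AR(1) factors, the filter multiplies
a factor with autocorrelation $\alpha$ by $1/(1 - \alpha\beta)$.

\subsection{Constructing the portfolio}

Fix any norm $|\cdot|$ on positions and let
$\|z\| = \max_{|w| \leq 1} \ip{w}{z}$ be its dual. Let $\psi(z)$ be the maximizer
of least Euclidean length.

\begin{defn}[Two-parameter rule]
Given $\beta$ and a threshold $\eta \geq 0$, set $W_{-1} = 0$ and
\begin{equation}\label{eq rule}
    W_t =
    \begin{cases}
        \psi(Z_t) & \text{if } \|Z_t\| - \ip{W_{t-1}}{Z_t} > 2\eta, \\
        W_{t-1} & \text{otherwise.}
    \end{cases}
\end{equation}
In the first case, which is the case $W_t \neq W_{t-1}$, we say that the rule
\emph{trades} at time $t$.
\end{defn}

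When $d = 1$ we take $|\cdot|$ to be the absolute value. After its first trade
the rule then holds $+1$ if $Z_t > \eta$, holds $-1$ if $Z_t < -\eta$, and
otherwise keeps its position. This is the hysteresis rule of \cite{MS24}. In any
dimension, \eqref{eq rule} implies
\begin{equation}\label{eq invariant}
    \ip{W_t}{Z_t} \geq \|Z_t\| - 2\eta.
\end{equation}

\begin{lem}\label{lem stationary}
Fix $\beta$. For each $\eta \geq 0$, the recursion \eqref{eq rule} almost surely
has a unique solution in the unit ball defined for all $t \in \mathbb{Z}$. This
solution is adapted and jointly stationary with $X$, and the rule started from
$W_{-1} = 0$ eventually coincides with it. Its trading frequency
$N(\eta) = P(W_0 \neq W_{-1})$ is positive and continuous on $[0, \infty)$, and
tends to $0$ as $\eta \to \infty$.
\end{lem}

The proof is in Appendix \ref{app stationary}. Long-run averages for the rule are
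therefore expectations for its stationary version, which we use from now on. The
lemma also shows that the following choice of parameters is always possible.

\begin{defn}[Calibrated rule]
Given $0 < r \leq 1$, take $\beta = 1 - r/2$. If $N(0) \leq r$, take $\eta = 0$.
Otherwise take any $\eta$ with $N(\eta) = r$. We denote the resulting portfolio
by $W^*$.
\end{defn}

\subsection{The optimization problem}

A \emph{strategy} is any adapted square-integrable process $(W_t)_{t \geq 0}$,
with $W_{-1} = 0$. We write $\Delta W_t = W_t - W_{t-1}$ and
$\bE\, \xi_t = \limsup_{T \to \infty} \frac1T \sum_{t=0}^{T-1} \E\, \xi_t$. The
\emph{return function} is
\[
    K(W) = \bE \ip{W_t}{Y_t} = \bE \ip{W_t}{\mu_t}.
\]

\begin{opt}[Position limit and trading frequency]\label{prob frequency}
Find the supremum $\Phi(r)$ of $K(W)$ over all strategies with $|W_t| \leq 1$ and
$\bE\, \mathbf{1}\{\Delta W_t \neq 0\} \leq r$.
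\end{opt}

\begin{opt}[Risk and turnover]\label{prob turnover}
Find the supremum $\Psi(r)$ of $K(W)$ over all strategies with
$\bE |W_t|^2 \leq 1$ and $\bE |\Delta W_t| \leq 2r$.
\end{opt}

The first problem corresponds to a fixed cost per rebalancing and the second to
proportional costs. The second is a relaxation of the first: it allows unbounded
positions and trading in every period. The calibrated rule is admissible for
both.

\section{Main results}

Write $\sd$ for standard deviation, and set
\[
    m = \E\|Z_0\|, \qquad
    \sigma = \max_{|w| \leq 1} \sd \ip{w}{Z_0}, \qquad
    \delta(\ell) = \max_{|w| \leq 1} \sd \ip{w}{Z_\ell - Z_0}.
\]
Unless stated otherwise, $\beta = 1 - r/2$. Define
\begin{equation}\label{eq Gamma}
    \Gamma(r) = \E \max_{0 \leq t \leq 1/r} \|Z_t\|
    + \max_{1 \leq \ell \leq 1/r} \delta(\ell) \sqrt{\log \frac{e}{r\ell}}.
\end{equation}
The first term is the best opportunity seen during a typical holding period. The
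second accounts for rare round trips of length $\ell$. Throughout, $c$ and $C$
denote positive absolute constants whose values may change from line to line.

\begin{theorem}\label{thm main}
For every $d$ and $n$, every norm $|\cdot|$, every signal \eqref{eq model} and
every $0 < r \leq 1$,
\[
    c \, r \, \Gamma(r) \leq K(W^*) \leq \Phi(r) \leq \Psi(r)
    \leq C \, r \, \Gamma(r).
\]
In particular, $K(W^*) \geq c_0 \Psi(r)$ for an absolute constant $c_0 > 0$.
\end{theorem}

Problem \ref{prob turnover} measures positions and trades in the same norm. This
is no restriction for one asset. For several assets it can be removed at a
logarithmic price. Let $|\cdot|_{\tc}$ be any norm measuring transaction costs,
scaled so that $|w| \leq |w|_{\tc} \leq \chi |w|$ for all $w$.

\begin{theorem}\label{thm costs}
Let $r > 0$ and $J = \lceil \log_2 \chi \rceil$. For $0 \leq j \leq J$, let
$W^{*j}$ be the calibrated rule for the norm and frequency
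\[
    |w|_j = \max(|w|, \, 2^{-j} |w|_{\tc}), \qquad r_j = \min(1, \, 2^{-j} r).
\]
Each $W^{*j}$ satisfies the constraints $\bE |W_t|^2 \leq 1$ and
$\bE |\Delta W_t|_{\tc} \leq 2r$. Every strategy $W$ satisfying these constraints
has
\[
    K(W) \leq C (J + 1) \max_{0 \leq j \leq J} K(W^{*j}).
\]
\end{theorem}

For mean-variance trading with proportional costs, $|w|^2 = w^\top \Sigma w$ and,
in suitable units, $|\cdot|_{\tc}$ is a multiple of the $\ell^1$ norm. Then
$\chi^2$ can be taken to be $d$ times the condition number of $\Sigma$. For
general norms the factor $J + 1$ cannot be improved; see Appendix
\ref{app examples}.

For one asset and a fixed short-memory signal, the loss disappears when trading
is rare. This includes every model with finitely many lags or finitely many AR(1)
factors. For an Ornstein--Uhlenbeck forecast, the corresponding large-cost limit
was found in \cite{LDPB}.

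\begin{theorem}\label{thm exact}
Let $d = 1$ and suppose that the signal has short memory. Take $\beta = 1$, let
$\sigma = \sd Z_0$, and let $W$ be the rule \eqref{eq rule} with $N(\eta) = r$.
Then, as $r \to 0$,
\[
    K(W) \sim \Phi(r) \sim 2 \sigma r \sqrt{2 \log(1/r)}.
\]
\end{theorem}

In \S \ref{sec return} we estimate the return function, and in
\S \ref{sec frequency} we bound $\Gamma(r)$ in terms of the calibrated threshold.
In \S \ref{sec solution} we prove the three theorems and show that neither the
filter nor the threshold can be dropped. Open questions are collected in
\S \ref{sec future}.

\section{Properties of the return function}\label{sec return}

We use Gaussian concentration in the following form. (See \cite{LT, Li} for this
and for the inequalities of Dudley, Sudakov and Sudakov--Fernique.) Let $S$ be
the supremum of a bounded centered Gaussian family whose standard deviations are
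at most $s$. If $a \geq \E S$, or if $P(S \leq a) \geq 1/2$, then
\begin{equation}\label{eq concentration}
    P(S > a + x) \leq e^{-x^2 / (2s^2)}, \qquad x \geq 0.
\end{equation}
The same bound holds for $P(S < \E S - x)$. Since
$m \geq \sqrt{2/\pi}\, \sigma$, we have
\begin{equation}\label{eq basic}
    \delta(\ell) \leq 2\sigma \leq 4m, \qquad
    m \leq \Gamma(r) \leq m + C \sigma \sqrt{\log(e/r)},
\end{equation}
where the last inequality follows from \eqref{eq concentration} and a union
bound. We write $\kappa = 1 - \beta$.

\subsection{Estimating the return of the two-parameter rule}

\begin{lem}\label{lem return}
For any admissible $\beta$ and any $\eta \geq 0$, the rule \eqref{eq rule}
satisfies
\[
    K(W) \geq \kappa m + 2\eta \, (N(\eta) - \kappa).
\]
\end{lem}

\begin{proof}
By \eqref{eq resolvent}, adaptedness and stationarity,
\[
    K(W) = \E \ip{W_t}{Z_t} - \beta \, \E \ip{W_{t-1}}{Z_t}
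    = \E \big[ \kappa \ip{W_t}{Z_t} + \beta \ip{\Delta W_t}{Z_t} \big].
\]
If the rule trades at time $t$, the bracket is at least
$\kappa \|Z_t\| + 2\beta\eta$. Otherwise it is at least
$\kappa \|Z_t\| - 2\kappa\eta$, by \eqref{eq invariant}. Take expectations and
note that $\beta N - \kappa (1 - N) = N - \kappa$.
\end{proof}

\subsection{Estimating the return of an arbitrary strategy}

We first split $Z$ into a bounded part and a slowly varying part. The two parts
need not be adapted.

\begin{lem}\label{lem split}
Let $\Gamma = \Gamma(r)$. There is a decomposition $Z_t = U_t + V_t$ such that,
for every $t$,
\[
    \|U_t\| \leq 6\Gamma, \qquad \E \|V_{t+1} - V_t\|^2 \leq C r^2 \Gamma^2.
\]
\end{lem}

\begin{proof}
Let $2^b$ be the largest power of two not exceeding $1/r$. For a dyadic interval
$I = [i 2^j, (i+1) 2^j]$ with $0 \leq j \leq b$, put
$\osc(I) = \max_{s, t \in I} \|Z_s - Z_t\|$. Its mean is at most $2\Gamma$. It is
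the supremum of centered Gaussian variables with standard deviations at most
\[
    \max_{\ell \leq 2^j} \delta(\ell)
    \leq \Gamma \Big( \log \frac{e}{r 2^j} \Big)^{-1/2} \leq \Gamma.
\]
Hence \eqref{eq concentration} gives $\E \osc(I)^4 \leq C\Gamma^4$ and
$P(\osc(I) > 6\Gamma) \leq (r 2^j)^8$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq bad interval}
    \E \big[ \osc(I)^2 \, \mathbf{1}\{\osc(I) > 6\Gamma\} \big]
    \leq C \Gamma^2 (r 2^j)^4.
\end{equation}

Start from the dyadic intervals of length $2^b$. Bisect any interval of length at
least $2$ whose oscillation exceeds $6\Gamma$, and repeat until none is left. Let
$V$ agree with $Z$ at the endpoints of the final intervals and be linear on each
of them. Then $U = Z - V$ satisfies $\|U_t\| \leq 6\Gamma$ at every integer $t$.

Fix $t$, and let $I_j$ be the dyadic interval of length $2^j$ containing
$[t, t+1]$. If $I_j$ is a final interval, then
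$\|V_{t+1} - V_t\| \leq 2^{-j} \osc(I_j)$. If moreover $j < b$, then $I_{j+1}$ was
bisected, so $\osc(I_{j+1}) > 6\Gamma$. Applying \eqref{eq bad interval} to
$I_{j+1} \supset I_j$, we obtain
\[
    \E \|V_{t+1} - V_t\|^2
    \leq C\Gamma^2 4^{-b} + C\Gamma^2 \sum_{j < b} 4^{-j} (r 2^{j+1})^4
    \leq C r^2 \Gamma^2. \qedhere
\]
\end{proof}

\begin{lem}\label{lem upper}
We have $\Psi(r) \leq C r \Gamma(r)$.
\end{lem}

\begin{proof}
Let $W$ be admissible for Problem \ref{prob turnover}. Since $W$ is adapted,
\eqref{eq resolvent} gives
$\E \ip{W_t}{\mu_t} = \E \ip{W_t}{Z_t - \beta Z_{t+1}}$. Adaptedness is not used
again. Write
\[
    Z_t - \beta Z_{t+1} = (U_t - U_{t+1}) + R_t, \qquad
    R_t = \kappa Z_{t+1} + V_t - V_{t+1}.
\]
By \eqref{eq concentration} and \eqref{eq basic},
$\E \|Z_0\|^2 \leq C \Gamma^2$. Lemma \ref{lem split} therefore gives
$\E \|R_t\|^2 \leq C r^2 \Gamma^2$, and so $\bE \ip{W_t}{R_t} \leq C r \Gamma$ by
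the Cauchy--Schwarz inequality. Summing by parts and using
$|W_{T-1}| \leq \sum_{t<T} |\Delta W_t|$, we also have
\[
    \sum_{t=0}^{T-1} \ip{W_t}{U_t - U_{t+1}}
    = \sum_{t=0}^{T-1} \ip{\Delta W_t}{U_t} - \ip{W_{T-1}}{U_T}
    \leq 12 \Gamma \sum_{t=0}^{T-1} |\Delta W_t|.
\]
This part contributes at most $24 r \Gamma$ to $K(W)$.
\end{proof}

\section{Trading frequencies}\label{sec frequency}

In this section we assume that $N(\eta) \leq r$ and show that both terms of
$\Gamma(r)$ are at most $C(m + \eta)$. We need a condition that forces a trade
whatever the current position is. For a finitely supported probability vector
$p = (p_u)$ on $\mathbb{Z}$ and a path $z = (z_u)$ in $\R^d$, let
\[
    F_p(z) = \sum_u p_u \|z_u\| - \Big\| \sum_u p_u z_u \Big\|.
\]
This function is positively homogeneous, and the triangle inequality gives
\begin{equation}\label{eq perturb}
    F_p(z + y) \geq F_p(z) - 2 \sum_u p_u \|y_u\|.
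\end{equation}
Let $F_{[a,b]}(z)$ be the maximum of $F_p(z)$ over $p$ supported in $[a, b]$. If
there is no trade in $(a, b]$, then \eqref{eq invariant} holds on all of $[a, b]$
with the same position. Averaging against $p$ then gives $F_p(Z) \leq 2\eta$.
Consequently,
\begin{equation}\label{eq forced}
    P \big( F_{[a,b]}(Z) > 2\eta \big) \leq (b - a) \, r.
\end{equation}

\subsection{The running maximum}

Large values of $\|Z_t\|$ do not force a trade by themselves, because one position
could be nearly optimal for all of them. We therefore build a copy of $Z$ in which
a large value is followed by approximately its negative.

\begin{lem}\label{lem max}
If $N(\eta) \leq r$, then
$\E \max_{0 \leq t \leq 1/r} \|Z_t\| \leq 4\eta + 64m$.
\end{lem}

\begin{proof}
Let $L = \lfloor 1/(8r) \rfloor$ and $a = 4\eta + 32m$. We claim that
\begin{equation}\label{eq median}
    P \Big( \max_{0 \leq t \leq L} \|Z_t\| \leq a \Big) \geq \frac12.
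\end{equation}
For $L = 0$ this is Markov's inequality, so let $L \geq 1$. Let $Z'$ and $Z''$ be
independent copies of $Z$, and let $D$ be uniform on $\{1, \ldots, L\}$ and
independent of both. Define
\[
    \hat Z_t = \tfrac12 (Z'_t - Z'_{t-D}) + \tfrac12 (Z''_t + Z''_{t-D}).
\]
Put $Q(k) = \E[Z_k Z_0^\top]$. Given $D$, the two summands are independent
stationary Gaussian processes with covariances
$\frac14 \big( 2Q(k) \mp Q(k + D) \mp Q(k - D) \big)$. These add up to $Q(k)$, so
$\hat Z$ has the same law as $Z$.

Let $\tau$ be the first time in $[0, L]$ at which $\|Z'_t\|$ is largest. Then
$2\hat Z_\tau = Z'_\tau + e_1$ and $2\hat Z_{\tau + D} = -Z'_\tau + e_2$, where
\[
    e_1 = -Z'_{\tau - D} + Z''_\tau + Z''_{\tau - D}, \qquad
    e_2 = Z'_{\tau + D} + Z''_{\tau + D} + Z''_\tau.
\]
Each $Z''$ term has expected norm $m$, since $Z''$ is independent of $(\tau, D)$.
Averaging over $D$ gives
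\[
    \E \|Z'_{\tau + D}\| \leq \frac1L \sum_{u=1}^{2L} \E \|Z'_u\| = 2m,
\]
and in the same way $\E \|Z'_{\tau - D}\| \leq 2m$. Thus
$\E (\|e_1\| + \|e_2\|) \leq 8m$. Applying \eqref{eq perturb} with $p$ uniform on
$\{\tau, \tau + D\}$, we find
\[
    \|Z'_\tau\| \leq 2 F_{[0, 2L]}(\hat Z) + \|e_1\| + \|e_2\|.
\]
By \eqref{eq forced}, the first term on the right exceeds $4\eta$ with probability
at most $2Lr \leq 1/4$. By Markov's inequality, the rest exceeds $32m$ with
probability at most $1/4$. This proves \eqref{eq median}.

By \eqref{eq median} and \eqref{eq concentration},
$\E (\max_{0 \leq t \leq L} \|Z_t\| - a)_+ \leq 2\sigma \leq 4m$. The integers in
$[0, 1/r]$ are covered by eight translates of $\{0, \ldots, L\}$, so the expected
maximum over them is at most $a + 32m$.
\end{proof}

\subsection{The increments}

\begin{lem}\label{lem increments}
If $N(\eta) \leq r$ and $1 \leq \ell \leq 1/r$, then
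$\delta(\ell) \sqrt{\log(e/(r\ell))} \leq 48\eta + 120m$.
\end{lem}

\begin{proof}
We construct a deterministic path whose large multiples force a trade, and then
bound from below the probability that $Z$ follows such a multiple. Assume that
$\delta = \delta(\ell) > 0$, and let $w$ attain the maximum defining it. Set
\[
    \xi_i = \delta^{-1} \ip{w}{Z_{(i+1)\ell} - Z_{i\ell}}, \qquad
    h_u = \E[Z_{u\ell} \, \xi_0], \qquad g_u = h_{u+1} - h_u.
\]
Each $\xi_i$ is a standard Gaussian variable, so $\|h_u\| \leq \sigma$. Also
$\|g_0\| \geq \ip{w}{g_0} = \delta$, and stationarity gives
\begin{equation}\label{eq shift}
    g_{u-j} = \E[Z_{u\ell} \, (\xi_{j-1} - \xi_j)]
    \qquad \text{for all } u, j.
\end{equation}
Let $k = \lceil 8\sigma/\delta \rceil$. We choose a path $q$ and a probability
vector $p$ on $[-k, k]$ in one of two ways.

Suppose first that $\|g_j\| + \|g_{-j}\| \leq \delta/2$ for some
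$1 \leq j \leq k$. Let $q_u = g_u - g_{u-j}$ and let $p$ be uniform on $\{0, j\}$.
Since $q_0 = g_0 - g_{-j}$ and $q_j = -g_0 + g_j$, inequality \eqref{eq perturb}
gives $F_p(q) \geq \delta/2$.

If there is no such $j$, let $q = g$ and let $p$ be uniform on $[-k, k]$. The sum
of the $g_u$ telescopes, so
\[
    F_p(q) \geq \frac{\delta + k\delta/2}{2k+1} - \frac{2\sigma}{2k+1}
    \geq \frac{\delta}{4} - \frac{\delta}{8}.
\]

In both cases $F_p(q) \geq \delta/8$. By \eqref{eq shift},
$q_u = \E[Z_{u\ell} \, \zeta]$, where $\zeta$ is a signed sum of at most four of
the $\xi_i$. In particular $\E \zeta^2 \leq 16$. Let
\[
    G = (Z_{u\ell})_{|u| \leq k}, \qquad
    \Omega = \Big\{ y : \sum_u p_u \|y_u\| \leq 2m \Big\}, \qquad
    \lambda = \frac{8(2\eta + 5m)}{\delta}.
\]
The set $\Omega$ is symmetric, and $P(G \in \Omega) \geq 1/2$ by Markov's
inequality. The Gaussian change of measure formula and the symmetry of
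$(G, \zeta)$ give
\[
    P(G - \lambda q \in \Omega)
    = e^{-\lambda^2 \E\zeta^2 / 2} \,
      \E \big[ \mathbf{1}\{G \in \Omega\} \cosh(\lambda\zeta) \big]
    \geq \tfrac12 e^{-8\lambda^2}.
\]
On the event $G - \lambda q \in \Omega$, inequality \eqref{eq perturb} gives
$F_p(G) \geq \lambda\delta/8 - 4m > 2\eta$. Applying \eqref{eq forced} on
$[-k\ell, k\ell]$, we conclude that $\frac12 e^{-8\lambda^2} \leq 2k\ell r$.

Finally, \eqref{eq basic} shows that $\lambda \geq 20\sigma/\delta \geq 10$ and
$k \leq 10\sigma/\delta \leq \lambda$. Hence
\[
    \log \frac{e}{r\ell} \leq 1 + \log(4\lambda) + 8\lambda^2 \leq 9\lambda^2.
\]
The lemma follows because $3\lambda\delta = 48\eta + 120m$.
\end{proof}

\section{Solution to the optimization problem}\label{sec solution}

\begin{proof}[Proof of Theorem \ref{thm main}]
For the calibrated rule $\kappa = r/2$, and either $N(\eta) = r$ or $\eta = 0$.
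In both cases Lemma \ref{lem return} gives
\begin{equation}\label{eq calibrated}
    K(W^*) \geq r \, (m/2 + \eta).
\end{equation}
Since $N(\eta) \leq r$, Lemmas \ref{lem max} and \ref{lem increments} give
$\Gamma(r) \leq 52\eta + 184m$. This proves the first inequality. The next two
follow from the definitions, and the last is Lemma \ref{lem upper}.
\end{proof}

\begin{rem}[Net returns]\label{rem net}
For $a, \lambda \geq 0$, let
$\mathcal{U}_\lambda(W) = K(W) - a \, \bE |W_t|^2 - \lambda \, \bE |\Delta W_t|$.
Consider a strategy $W$ with finite risk $\rho^2 = \bE |W_t|^2$ and turnover
$\theta = \bE |\Delta W_t| > 0$. Calibrate $W^*$ to $r = \theta/(2\rho) \leq 1$.
Then $c_0 \rho W^*$ has return at least $c_0^2 K(W)$, risk at most
$c_0^2 \rho^2$ and turnover at most $c_0 \theta$. Therefore
\[
    \mathcal{U}_{c_0 \lambda}(c_0 \rho W^*) \geq c_0^2 \, \mathcal{U}_\lambda(W).
\]
The cost levels on the two sides differ by an absolute factor. We do not claim a
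fixed fraction of the net utility at equal cost levels.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm costs}]
The positions of $W^{*j}$ satisfy $|w| \leq 1$ and $|w|_{\tc} \leq 2^j$, and it
trades with frequency at most $2^{-j} r$. So it satisfies both constraints.

Now let $W$ satisfy the constraints. We split it into $J + 1$ strategies. Put
$V^0 = W$ and $V^{J+1} = 0$. For $1 \leq j \leq J$, start from $V^j_{-1} = 0$ and
set $V^j_t = W_t$ if
\[
    \text{(a)} \quad |W_t - V^j_{t-1}|_{\tc} > 2^j |W_t - V^j_{t-1}|
    \qquad \text{or} \qquad
    \text{(b)} \quad |V^j_{t-1}| > 2 |W_t|.
\]
Otherwise set $V^j_t = V^j_{t-1}$. Each $V^j$ is adapted. With
$S_T = \sum_{t<T} |\Delta W_t|_{\tc}$, we claim that for $0 \leq j \leq J + 1$,
\begin{gather}
    |V^j_t| \leq 2|W_t|, \qquad
    |W_t - V^j_t|_{\tc} \leq 3 \cdot 2^j |W_t|, \label{eq size} \\
    \sum_{t<T} |\Delta V^j_t|_{\tc} \leq S_T, \qquad
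    \sum_{t<T} |\Delta V^j_t| \leq 4 \cdot 2^{-j} S_T. \label{eq variation}
\end{gather}
For $j = 0$ and $j = J + 1$ this follows from
$|w| \leq |w|_{\tc} \leq 2^J |w|$. For the other $j$, \eqref{eq size} holds
because either $V^j_t = W_t$ or both (a) and (b) fail. The first bound in
\eqref{eq variation} holds because $V^j$ is obtained by sampling $W$. That bound
shows that the updates satisfying (a) contribute at most $2^{-j} S_T$ to
$\sum_{t<T} |\Delta V^j_t|$. Every other update satisfies (b), so it decreases
$|V^j|$ and
\[
    |\Delta V^j_t| \leq |V^j_{t-1}| + |V^j_t|
    \leq 3 \big( |V^j_{t-1}| - |V^j_t| \big).
\]
Since $V^j$ starts at $0$, the total decrease of $|V^j|$ is at most its total
increase, which is at most $2^{-j} S_T$. This proves \eqref{eq variation}.

Let $W^j = V^j - V^{j+1}$, so that $W = \sum_{j=0}^J W^j$. From \eqref{eq size}
and \eqref{eq variation},
\[
    |W^j_t|_j \leq 9 |W_t|, \qquad
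    \sum_{t<T} |\Delta W^j_t|_j \leq 8 \cdot 2^{-j} S_T.
\]
Hence $\bE |W^j_t|_j^2 \leq 81$ and
$\bE |\Delta W^j_t|_j \leq \min(18, \, 16 \cdot 2^{-j} r) \leq 18 r_j$. So $W^j/9$
is admissible for Problem \ref{prob turnover} with norm $|\cdot|_j$ and frequency
$r_j$. Theorem \ref{thm main} gives $K(W^j) \leq C K(W^{*j})$, and we sum over
$j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm exact}]
A threshold with $N(\eta) = r$ exists for small $r$ by Lemma
\ref{lem stationary}. Let $a = \sigma \sqrt{2 \log(1/r)}$. If $W'$ is admissible
for Problem \ref{prob frequency}, then \eqref{eq resolvent} and summation by parts
give
\[
    K(W') = \bE [\Delta W'_t \, Z_t]
    \leq 2ar + 2 \, \E (|Z_0| - a)_+ \leq 2ar + 2\sigma r.
\]
On the other hand, $K(W) \geq 2\eta r$ by Lemma \ref{lem return}. It remains to
show that $\eta > (1 - \epsilon) a$ for each $0 < \epsilon < 1$ and all small $r$.

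The autocorrelations of $Z$ tend to zero, so they are at most $\epsilon$ from some
lag $\ell_0$ on. Let $L = \lfloor 1/(2r) \rfloor$. The Sudakov--Fernique
inequality compares $(Z_{i\ell_0})$ with independent Gaussian variables of
variance $(1 - \epsilon)\sigma^2$, and gives
$\E \max_{0 \leq t \leq L} Z_t \geq (\sqrt{1 - \epsilon} - o(1)) \, a$. By
concentration and symmetry, with probability tending to one, $Z$ takes a value
above $(1 - \epsilon) a$ and a value below $-(1 - \epsilon) a$ in $[0, L]$. If
$\eta \leq (1 - \epsilon) a$, this forces a trade in $(0, L]$. But such a trade
has probability at most $Lr \leq 1/2$.
\end{proof}

We now return to the comparison between filtering and hysteresis that motivated
\cite{MS24}. For $d = 1$, let $\Phi_{\mathrm{lin}}(r)$ be the supremum of
$K(\sign S)$ over all nonzero causal linear filters
$S_t = \sum_{k \geq 0} \ip{b_k}{X_{t-k}}$ whose sign changes with frequency at
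most $r$. This is the class of rules optimized in \cite{Wi}.

\begin{cor}\label{cor linear}
For $d = 1$ we have $rm/8 \leq \Phi_{\mathrm{lin}}(r) \leq 4rm$. Hence, up to
absolute constants, a no-trade zone multiplies the return of the best linear
filter by $\Gamma(r)/m$. This ratio lies between $1$ and $C\sqrt{\log(e/r)}$.
\end{cor}

\begin{proof}
Here $m = \sqrt{2/\pi} \, \sigma$. If $S$ changes sign with frequency $\nu$, its
lag-one correlation is $\cos \pi\nu$, so
$\sd(\Delta S_t)/\sd(S_t) = 2\sin(\pi\nu/2) \in [2\nu, \pi\nu]$. By Gaussian
regression and \eqref{eq resolvent},
\[
    K(\sign S) = \sqrt{2/\pi} \;
    \frac{\E[(S_t - \beta S_{t-1}) Z_t]}{\sd(S_t)}.
\]
Since $S_t - \beta S_{t-1} = \kappa S_t + \beta \Delta S_t$, this is at most
$m(\kappa + \pi\nu) \leq 4rm$ when $\nu \leq r$.

For the lower bound, let $S'_t = \sum_{k \geq 0} \beta^k Z_{t-k}$. Then
$S'_t - \beta S'_{t-1} = Z_t$, $\sd(S'_t) \leq \sigma/\kappa$ and
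$\sd(\Delta S'_t) \leq 2\sigma$. Let $S''$ be a multiple of a long moving average
of one coordinate of $X$, with $\sd(S''_t) = 3\sigma/\kappa$ and
$\sd(\Delta S''_t) \leq \sigma$. Choose its sign so that
$\E[S''_t \mu_t] \geq 0$. Then $S = S' + S''$ has
$2\sigma/\kappa \leq \sd(S_t) \leq 4\sigma/\kappa$. It follows that
$\nu \leq 3\kappa/4 \leq r$ and $K(\sign S) \geq \kappa m/4$. The remaining
statements follow from Theorem \ref{thm main} and \eqref{eq basic}.
\end{proof}

The next two corollaries are proved in Appendix \ref{app examples}.

\begin{cor}\label{cor decay}
Let $d = n = 1$ and $A_k = (1 + k)^{-\gamma}$ with $\gamma > 1/2$. As $r \to 0$,
the returns have the following orders, with constants depending only on $\gamma$:
\[
\begin{array}{c|ccc}
    & \gamma < 3/2 & \gamma = 3/2 & \gamma > 3/2 \\ \hline
    \Phi(r) & r^{\gamma - 1/2} & r \log(1/r) & r \sqrt{\log(1/r)} \\
    \Phi_{\mathrm{lin}}(r) & r^{\gamma - 1/2} & r \sqrt{\log(1/r)} & r
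\end{array}
\]
\end{cor}

Thus the threshold cannot be dropped. The filter cannot be dropped either, nor can
it be replaced by a moving average of the one-period forecast.

\begin{cor}\label{cor backward}
For each $0 < r < 1$ there is a one-asset model, with one fast and one slow
factor, that has the following properties. The calibrated rule earns at least
$c \, r^{3/4}$. Every strategy for Problem \ref{prob frequency} that depends only
on present and past values of $\mu$ earns at most $C r \sqrt{\log(e/r)}$.
\end{cor}

\section{Directions for future investigation}\label{sec future}

1. \emph{The best constant.} We have not tried to optimize $c_0$, and the value
given by our proof is far too small to be of numerical use. Theorem
\ref{thm exact} suggests that the actual loss is often slight. It would be
interesting to determine the worst case for one asset when both parameters are
chosen optimally.

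2. \emph{Trading assets separately.} The rules in Theorem \ref{thm costs}
rebalance the whole portfolio at once. For variance risk and $\ell^1$ costs, we do
not know whether a matrix-valued filter, with a no-trade region that lets assets
trade at different times, removes the logarithm.

3. \emph{Non-Gaussian signals.} The proof of Lemma \ref{lem return} uses only
stationarity and adaptedness. The bound on competing strategies uses the Gaussian
law throughout, and it does not cover signals with stochastic volatility or
changes of regime.

\appendix

\section{Existence and uniqueness of the stationary portfolio}
\label{app stationary}

\begin{proof}[Proof of Lemma \ref{lem stationary}]
Let $\phi(x, y) = \|x\| + \|y\| - \|x + y\|$. Fix $\bar\eta > 0$, and call $t$ a
\emph{reset time} if $\phi(Z_{t-1}, Z_t) > 4\bar\eta$. If $\eta \leq \bar\eta$ and
$t$ is a reset time, no point of the unit ball satisfies \eqref{eq invariant} at
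both $t - 1$ and $t$. So every solution of \eqref{eq rule} that is running at time
$t - 1$ trades at time $t$, and has $W_t = \psi(Z_t)$.

We show that reset times have positive probability. Let $k$ be the first index
with $B_k \neq 0$. Choose $x$ with $z = B_k x \neq 0$, and put $y = B_{k+1} x$.
The support of $(Z_0, Z_1)$ is a linear space. Considering the contributions of
$X_{1-k}$ and $X_{-k}$, we see that it contains $(0, z)$ and $(z, y)$. The
function $f(\lambda) = \|y - \lambda z\|$ tends to infinity with $\lambda$, so
$f(\lambda) \geq f(\lambda - 1)$ for some $\lambda$. Then
\[
    \phi(z, y - \lambda z) = \|z\| + f(\lambda) - f(\lambda - 1) > 0.
\]
By homogeneity, the open set $\{\phi > 4\bar\eta\}$ meets the support, and so it
has positive probability.

By ergodicity, the set of reset times is almost surely unbounded in both
directions. Running \eqref{eq rule} from the most recent reset time therefore
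gives the unique two-sided solution, which is adapted and stationary. The rule
started from $W_{-1} = 0$ agrees with it from the first reset time $t \geq 1$ on.
Every reset time is a trade, so $N(\eta) > 0$. A trade at time $t$ requires
$\|Z_t\| > \eta$, so $N(\eta) \to 0$ as $\eta \to \infty$.

It remains to prove continuity. Let $t_0$ be the last reset time before $0$. For
$\eta < \bar\eta$, whether the rule trades at time $0$ is determined by which of
the finitely many numbers
\[
    \|Z_t\| - \ip{\psi(Z_s)}{Z_t}, \qquad t_0 \leq s < t \leq 0,
\]
are strictly greater than $2\eta$. For fixed $s$ and $t$, this number is a
function of a centered Gaussian vector that is positively homogeneous of degree
one. Polar coordinates show that its law has no atom in $(0, \infty)$. Hence the
indicator of a trade at time $0$ is almost surely continuous at any given
$\eta \in (0, \bar\eta)$. It is right-continuous at $\eta = 0$ because the
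inequalities are strict. Dominated convergence completes the proof, since
$\bar\eta$ is arbitrary.
\end{proof}

\section{Computations for the examples}\label{app examples}

\begin{proof}[Proof of Corollary \ref{cor decay}]
In this proof constants may depend on $\gamma$. By Theorem \ref{thm main} and
Corollary \ref{cor linear}, $\Phi(r) \asymp r\Gamma(r)$ and
$\Phi_{\mathrm{lin}}(r) \asymp r\sigma$, where $\sigma^2 = \sum_j B_j^2$. Let
$L = \lfloor 1/r \rfloor$. Then $\beta^L \geq 1/2$, and
$B_j \leq C L (1 + j)^{-\gamma}$ for all $j$. We have
$\delta(\ell)^2 = \sum_{j<\ell} B_j^2 + \sum_{j \geq 0} (B_j - B_{j+\ell})^2$.
Since $B_j$ is positive and decreasing,
$(B_j - B_{j+\ell})^2 \leq B_j^2 - B_{j+\ell}^2$, and so
\begin{equation}\label{eq delta}
    \sum_{j<\ell} B_j^2 \leq \delta(\ell)^2 \leq 2 \sum_{j<\ell} B_j^2.
\end{equation}

If $\gamma > 3/2$, then $B_0 \geq 1$ and $B_j \leq C(1 + j)^{1-\gamma}$ for all
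$\beta \leq 1$. Thus $\sigma \asymp 1$, the signal has short memory, and Theorem
\ref{thm exact} gives the order of $\Phi$.

If $\gamma = 3/2$, then $B_j \asymp (1 + j)^{-1/2}$ for $j \leq L$. Thus
$\sigma^2 \asymp \log L$, and $\Gamma(r) \leq C \log L$ by \eqref{eq basic}. By
\eqref{eq delta}, $\delta(\ell)^2 \geq c \log L$ for $\ell \geq \sqrt L$.
Sudakov's inequality, applied to the multiples of $\lceil \sqrt L \rceil$ in
$[0, L]$, gives $\Gamma(r) \geq c \log L$.

If $\gamma < 3/2$, choose $\gamma'$ with $\max(1, \gamma) < \gamma' < 3/2$.
Splitting the sum that defines $B_j$ at $k = L$ gives
\[
    c L^{1-\gamma} \leq B_j \leq C L^{\gamma' - \gamma} (1 + j)^{1 - \gamma'},
    \qquad j \leq L.
\]
Thus $\sigma \asymp L^{3/2 - \gamma}$, and \eqref{eq delta} gives
$\delta(\ell) \leq C\sigma (\ell/L)^{3/2 - \gamma'}$ for $\ell \leq L$. The second
term of \eqref{eq Gamma} is then at most $C\sigma$, and so is the first by
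Dudley's entropy bound. Hence $\Gamma(r) \asymp \sigma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor backward}]
Let $n = 2$, $\epsilon = r^{3/4}$ and $\mu_t = X^1_t + \epsilon S_t$. Here $S$ is
the AR(1) process driven by $X^2$ with variance $1$ and autocorrelation $1 - r$.
Then $Z_t = X^1_t + \epsilon b S_t$, where
$b = 1/(1 - \beta(1 - r))$ lies between $2/(3r)$ and $1/r$. So
$m \geq c\epsilon/r$, and \eqref{eq calibrated} gives $K(W^*) \geq c\epsilon$.

Let $(\cG_t)$ be the filtration generated by $\mu$. The Wold decomposition of
$\mu$ is a model of the form \eqref{eq model} for this filtration. Its discounted
forecast is
\[
    \E[Z_t \mid \cG_t] = \mu_t + \epsilon (b - 1) \, \E[S_t \mid \cG_t].
\]
A finite sum $\xi = \sum_{k \geq 0} a_k \mu_{t-k}$ has
$\sd(\xi)^2 \geq \sum_k a_k^2$, and therefore
\[
    \E[S_t \, \xi] = \epsilon \sum_k a_k (1 - r)^k
    \leq \epsilon \, r^{-1/2} \sd(\xi).
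\]
Since $\E[S_t \mid \cG_t]$ is a limit of such sums, its standard deviation is at
most $\epsilon r^{-1/2}$. Hence
$\sd \E[Z_t \mid \cG_t] \leq \sqrt2 + \epsilon^2 r^{-3/2} \leq 3$. Now apply
Theorem \ref{thm main} and \eqref{eq basic} in the filtration $(\cG_t)$.
\end{proof}

\begin{proof}[Sharpness of the factor $J + 1$ in Theorem \ref{thm costs}]
Index the assets by $0 \leq i \leq J$. Let $|w| = \max_i |w_i|$,
$|w|_{\tc} = \max_i 2^i |w_i|$, $r = 1$ and
$\mu^i_t = 2^{-i/2} \sum_{0 \leq k < 2^i} X^i_{t-k}$. Consider the strategy that
holds in asset $i$ the average of the last $2^i$ signs of $\mu^i$. It satisfies
both constraints, and each asset earns
\[
    \sqrt{2/\pi} \; 2^{-i} \sum_{0 \leq k < 2^i} (1 - k 2^{-i})
    \geq \frac{1}{\sqrt{2\pi}}.
\]

Now let $w_t$ be the position of $W^{*j}$ in asset $i$. If $i \geq j$, then
$|w_t| \leq 2^{j-i}$, so this asset earns at most $2^{j-i}$. If $i < j$, let
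$T = \lceil 2^{(i+j)/2} \rceil$. The sum $\sum_{t=0}^{T-1} \mu^i_t$ has variance
at most $2^i T$, and $P(w_t \neq w_0) \leq 2^{-j} T$ for $0 \leq t < T$. Writing
$w_t = w_0 + (w_t - w_0)$ and using stationarity and the Cauchy--Schwarz
inequality, we get
\[
    \E[w_0 \mu^i_0] = \frac1T \sum_{t=0}^{T-1} \E[w_t \mu^i_t]
    \leq \sqrt{2^i / T} + 2\sqrt{2^{-j} T} \leq C \, 2^{(i-j)/4}.
\]
Summing over $i$ shows that $K(W^{*j}) \leq C$ for every $j$, while the first
strategy earns at least $(J + 1)/\sqrt{2\pi}$.
\end{proof}

\end{document}
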